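# A short proof that the $P_2'$ and $P_2$-properties coincide for Lyapunov, multiplicative and normal Stein transformations

Claude

*Autonomous unpublished manuscript*

*AMS classification:* 90C33, 93D05

*Keywords:* Semidefinite linear complementarity problem (*SDLCP*); $P_2$-property; $P_2'$-property

**Abstract.** Chandrashekaran, Parthasarathy and Vetrivel proved that the $P_2'$ and $P_2$-properties are equivalent for the Lyapunov transformation $L_A$, for the multiplicative transformation $M_A$ and, when $A$ is normal, for the Stein transformation $S_A$. We give a self-contained proof that takes a few lines in each case and uses no complementarity theory: we evaluate the transformation at an orthogonal projection and then compute a trace. A $3\times3$ example shows that the Stein case can fail when $A$ is not normal, which answers a question of those authors.

## 1. Introduction

Let $S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. For a linear map $L:S^n\to S^n$ and $Q\in S^n$, the problem $SDLCP(L,Q)$ asks for an $X\in S^n$ with
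$$X\succeq0,\qquad L(X)+Q\succeq0,\qquad \langle X,L(X)+Q\rangle=0.$$
A matrix $A\in\mathbb R^{n\times n}$ gives three standard choices of $L$:

(i) the *Lyapunov transformation* $L_A(X)=AX+XA^T$;

(ii) the *multiplicative transformation* $M_A(X)=AXA^T$;

(iii) the *Stein transformation* $S_A(X)=X-AXA^T$.

Gowda and Song [4] introduced the $P_2$-property in their study of unique solvability. Chandrashekaran, Parthasarathy and Vetrivel [3] introduced the weaker $P_2'$-property. Their main result is that *the two properties are equivalent for every $L_A$, for every $M_A$, and for $S_A$ with $A$ normal.*

In each case, the proof in [3] obtains the $P_2$-property from an earlier theorem. For $L_A$ it combines an orthogonal invariance lemma, a criterion from [1], and a theorem of Parthasarathy, Sampangi Raman and Sriparna [9]. For $M_A$ it passes through the $R_0$-property and applies the characterizations of Bhimasankaram et al. [2] and of Gowda, Song and Ravindran [5, Corollary 6]. For $S_A$ it obtains the $Q$-property from Karamardian's existence theorem [8], quotes a result that then yields strong monotonicity, and applies [9] again. Jeyaraman and Vetrivel [7] later studied a version of the $P_2'$-property on Euclidean Jordan algebras and its relation to copositivity.

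In this article we prove all three equivalences without assuming any of these results (Theorems 3.1, 4.1 and 5.1). The hypothesis of the $P_2$-property is that a certain matrix $N$ is negative semidefinite. We multiply $N$ by one suitable matrix and take the trace. For $L_A$ and $S_A$ the multiplier is a pseudoinverse. For $M_A$, which need not be monotone, the main observation is that the multiplier can be $\pm A$ itself. Separately, Example 5.1 gives a negative answer to the open problem in [3, Remark 5.1].

### 1.1. Preliminaries

The notation $Z\succeq0$ (respectively $Z\preceq0$) means that $Z$ is symmetric and positive (respectively negative) semidefinite. A matrix $A$, not necessarily symmetric, is *positive definite* if $x^TAx>0$ for all $x\ne0$, and *negative definite* if $-A$ is positive definite. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For $T\succeq0$, the pseudoinverse $T^\dagger\succeq0$ is obtained by inverting the nonzero eigenvalues of $T$. Thus $TT^\dagger=T^\dagger T$ is the orthogonal projection onto $(\ker T)^\perp$.

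We use two elementary facts.

**(a)** *If $A$ is positive definite and $0\neq Z\succeq0$, then $\operatorname{tr}(AZ)>0$.* Indeed, writing $Z=\sum z_iz_i^T$ gives $\operatorname{tr}(AZ)=\sum z_i^TAz_i$.

**(b)** *If $X,Y\succeq0$, then $\ker(X+Y)\subseteq\ker(X-Y)$.* Indeed, $(X+Y)v=0$ forces $v^TXv=v^TYv=0$, so $Xv=Yv=0$.

**Definition 1.1.** A linear map $L:S^n\to S^n$ has the

(i) *$P_2$-property* if $X,Y\succeq0$ and $(X-Y)L(X-Y)(X+Y)\preceq0$ imply $X=Y$;

(ii) *$P_2'$-property* if $X\succeq0$ and $XL(X)X\preceq0$ imply $X=0$;

(iii) *SSM-property* if $X\succeq0$ and $XL(X)=L(X)X\preceq0$ imply $X=0$;

(iv) *$Q$-property* if $SDLCP(L,Q)$ is solvable for every $Q\in S^n$.

When verifying the $P_2$-property for given $X,Y\succeq0$, we always write
$$D=X-Y,\qquad T=X+Y,\qquad N=D\,L(D)\,T.$$
The task is then to deduce $D=0$ from $N\preceq0$.

## 2. The $P_2'$-property

Taking $Y=0$ shows that $P_2$ implies $P_2'$ for every $L$. The next lemma gives a necessary condition for $P_2'$ and a sufficient condition for $P_2$. The first is the rank-one test used in the proofs of [3, Theorems 3.3 and 4.4]. The second is the theorem of [9] that strong monotonicity implies $P_2$.

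**Lemma 2.1.** *Let $L:S^n\to S^n$ be linear.*

(i) *If $L$ has the $P_2'$-property, then $x^TL(xx^T)x>0$ for every unit vector $x$.*

(ii) *If $\operatorname{tr}(DL(D))>0$ for every nonzero $D\in S^n$, then $L$ has the $P_2$-property.*

**Proof.** (i) For $X=xx^T$ we have $XL(X)X=\big(x^TL(X)x\big)X$.

(ii) Suppose $N\preceq0$. By (b), $DT^\dagger T=D$, and transposing gives $TT^\dagger D=D$. Hence $\operatorname{tr}(DL(D))=\operatorname{tr}(NT^\dagger)\le0$, so $D=0$. $\square$

For completeness we also prove the general implications of [3, Theorem 2.2]. They are not used in the rest of this article. In place of Karamardian's theorem [8] we use the classical truncation argument for complementarity problems.

**Theorem 2.2.** *For every linear $L:S^n\to S^n$, we have $P_2'\Rightarrow SSM\Rightarrow Q$.*

**Proof.** If $X\succeq0$ and $XL(X)=L(X)X\preceq0$, then $XL(X)$ and $X$ commute, so $XL(X)X\preceq0$. This gives the first implication.

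For the second, suppose that $SDLCP(L,Q)$ has no solution. For $k=1,2,\dots$, let $\Pi_k$ be the nearest-point map onto $K_k=\{Z\succeq0:\operatorname{tr}Z\le k\}$. By Brouwer's theorem, $X\mapsto\Pi_k(X-L(X)-Q)$ has a fixed point $X_k\in K_k$. With $W_k=L(X_k)+Q$, this says that $X_k$ minimizes $\langle W_k,\cdot\rangle$ on $K_k$.

The least eigenvalue $\lambda_k$ of $W_k$ is negative, since otherwise $X_k$ would be a solution. The minimum is therefore $k\lambda_k$, and
$$0\le\langle W_k-\lambda_kI,X_k\rangle=\lambda_k(k-\operatorname{tr}X_k)\le0.$$
Thus $\operatorname{tr}X_k=k$ and $X_kW_k=W_kX_k=\lambda_kX_k\preceq0$. Dividing by $k^2$, we see that a limit point $Z\succeq0$ of $X_k/k$ satisfies $ZL(Z)=L(Z)Z\preceq0$. Since $\operatorname{tr}Z=1$, the SSM-property fails. $\square$

In each of the next three theorems, (i) $\Rightarrow$ (ii) is the case $Y=0$ noted above.

## 3. The Lyapunov transformation $L_A$

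**Theorem 3.1.** *For $A\in\mathbb R^{n\times n}$, the following are equivalent.*

(i) *$L_A$ has the $P_2$-property.*

(ii) *$L_A$ has the $P_2'$-property.*

(iii) *$A$ is positive definite.*

**Proof.** (ii) $\Rightarrow$ (iii). Lemma 2.1(i) gives $2x^TAx=x^TL_A(xx^T)x>0$ for every unit vector $x$.

(iii) $\Rightarrow$ (i). By (a), $\operatorname{tr}(DL_A(D))=2\operatorname{tr}(AD^2)>0$ for every nonzero $D\in S^n$. Apply Lemma 2.1(ii). $\square$

## 4. The multiplicative transformation $M_A$

The equivalence of (i) and (iii) below is due to Gowda, Song and Ravindran [5] and is quoted in [3]. Here it comes from the single identity (1).

**Theorem 4.1.** *For $A\in\mathbb R^{n\times n}$, the following are equivalent.*

(i) *$M_A$ has the $P_2$-property.*

(ii) *$M_A$ has the $P_2'$-property.*

(iii) *$A$ is positive definite or negative definite.*

**Proof.** (ii) $\Rightarrow$ (iii). Lemma 2.1(i) gives $(x^TAx)^2>0$ on the unit sphere. So $x^TAx$ has constant sign there, by connectedness if $n\ge2$ and trivially if $n=1$.

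(iii) $\Rightarrow$ (i). Since $M_{-A}=M_A$, we may take $A$ positive definite. Suppose $N=DADA^TT\preceq0$, and put $Z=(AD)^TT(AD)\succeq0$. Cyclicity of the trace gives
$$\operatorname{tr}(AZ)=\operatorname{tr}(ADA^TT\cdot AD)=\operatorname{tr}(AD\cdot ADA^TT)=\operatorname{tr}(AN).\tag{1}$$
By (a), the right side is nonpositive, so (a) also gives $Z=0$. As $T\succeq0$, this means $TAD=0$, and hence $DAD=0$ by (b). Thus $\operatorname{tr}(AD^2)=0$, and (a) gives $D=0$. $\square$

**Remark 4.1.** The proof uses the symmetry of $N$, which is part of the condition $N\preceq0$. The theorem itself requires this convention. For the positive definite matrix $A=\begin{pmatrix}1&2\\-2&1\end{pmatrix}$, with $X=\operatorname{diag}(1,0)$ and $Y=\operatorname{diag}(0,1)$, one finds $N=\begin{pmatrix}-3&-4\\4&-3\end{pmatrix}$. Its quadratic form is negative definite although $X\neq Y$. Here $\operatorname{tr}(DM_A(D))=-6$, so Lemma 2.1(ii) could not replace (1).

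## 5. The Stein transformation $S_A$

**Theorem 5.1.** *For a normal matrix $A\in\mathbb R^{n\times n}$, the following are equivalent.*

(i) *$S_A$ has the $P_2$-property.*

(ii) *$S_A$ has the $P_2'$-property.*

(iii) $\|A\|_2<1$.

**Proof.** Put $\sigma=\|A\|_2$.

(ii) $\Rightarrow$ (iii). Let $E\ne0$ be the orthogonal projection onto the eigenspace of $AA^T$ for the eigenvalue $\sigma^2$. By normality, $A$ commutes with $AA^T$, and hence with $E$, which is a polynomial in $AA^T$. So $AEA^T=EAA^T=\sigma^2E$ and $ES_A(E)E=(1-\sigma^2)E$. The $P_2'$-property forces $\sigma<1$.

(iii) $\Rightarrow$ (i). For nonzero $D\in S^n$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}(DS_A(D))\ge\|D\|^2-\|D\|\,\|ADA^T\|\ge(1-\sigma^2)\|D\|^2>0.$$
Apply Lemma 2.1(ii). $\square$

This completes the proof of the main result of [3]. Remark 5.1 of that paper asks whether (ii) implies (i) without normality. The following example shows that it does not.

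**Example 5.1.** Let
$$A=\begin{pmatrix}0&2&0\\-b&0&0\\0&0&0\end{pmatrix},\qquad b=\frac3{\sqrt{37}}<\frac12 .$$

*$S_A$ has the $P_2'$-property.* Suppose $0\ne X\succeq0$ and $XS_A(X)X\preceq0$. Write $X=WZW^T$, where $W$ has orthonormal columns and $Z$ is symmetric positive definite, and put $C=W^TAW$. Then
$$XS_A(X)X=WZ\,(Z-CZC^T)\,ZW^T.$$
Hence $Z\preceq CZC^T$, and by iteration $Z\preceq C^mZ(C^T)^m$ for all $m\geq1$. So $C^m$ does not tend to zero, and $C$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$.

If $\lambda$ is real, then $\lambda=x^TAx=(2-b)x_1x_2$ for some unit vector $x$, which gives $|\lambda|<1$. If $\lambda$ is not real, then $\bar\lambda$ is a second eigenvalue of $C$. Let $\sigma_1\ge\sigma_2$ denote the two largest singular values. Weyl's inequality bounds the modulus of a product of two eigenvalues by $\sigma_1\sigma_2$, and $\sigma_i(W^TAW)\le\sigma_i(A)$; see [6, Chapter 3]. Therefore
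$$|\lambda|^2\le\sigma_1(C)\sigma_2(C)\le\sigma_1(A)\sigma_2(A)=2b<1.$$
Both cases contradict $|\lambda|\ge1$.

*$S_A$ does not have the $P_2$-property.* Take
$$D=\begin{pmatrix}111&0&3\\0&28&2\\3&2&-5\end{pmatrix}.$$
Then $ADA^T=\operatorname{diag}(112,27,0)$, so
$$S_A(D)=\begin{pmatrix}-1&0&3\\0&1&2\\3&2&-5\end{pmatrix},\qquad DS_A(D)=\begin{pmatrix}-102&6&318\\6&32&46\\-18&-8&38\end{pmatrix}.$$
The last matrix has characteristic polynomial $t(t^2+32t+132)$, whose roots $0$ and $-16\pm2\sqrt{31}$ are distinct and nonpositive. Hence $DS_A(D)=R\Lambda R^{-1}$ with $R$ real and $\Lambda\preceq0$ diagonal. For large $c>0$, both
$$X=\tfrac12(cRR^T+D)\quad\text{and}\quad Y=\tfrac12(cRR^T-D)$$
are positive semidefinite. They are distinct, and
$$(X-Y)S_A(X-Y)(X+Y)=cR\Lambda R^T\preceq0.$$

## 6. Concluding remarks

For $L_A$, for $M_A$, and for $S_A$ with $A$ normal, we used the $P_2'$-property only at orthogonal projections. So for these maps the $P_2$-property holds as soon as no nonzero orthogonal projection $E$ satisfies $EL(E)E\preceq0$.

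A linear map $L$ is a *$Z$-transformation* if $\langle L(X),Y\rangle\le0$ whenever $X,Y\succeq0$ and $\langle X,Y\rangle=0$. Every $S_A$ is one, since $\langle S_A(X),Y\rangle=-\langle AXA^T,Y\rangle$ for such a pair. Example 5.1 therefore also disproves the conjecture in [3, Section 6] that $P_2'$ implies $P_2$ for $Z$-transformations. The weaker conjecture stated there, that such a transformation has the $P$-property of [4], is not decided here.
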